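# Joint Normality and Asymptotic Equivalence in Robust Regression with Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with an arbitrary fixed design and i.i.d. errors from a smooth symmetric density satisfying a regularity condition that covers the Cauchy, Student and logistic laws. Let $H$ be the hat matrix and $\Lambda^2=\sum_{i,j}H_{ii}H_{jj}H_{ij}^2$. We show that an M-estimator with a regular (smooth, bounded and odd) score is within $C\Lambda$ of its classical normal limit in total variation. For the maximum likelihood estimator the condition $\Lambda\to0$ is also necessary, and when it fails no estimator has that limit uniformly in the parameter. The regression experiment is asymptotically equivalent to Gaussian regression with the same Fisher information if and only if $\sum_iH_{ii}^2\to0$. For balanced designs with $p$ parameters, the two conditions become $p=o(n^{2/3})$ and $p=o(n^{1/2})$. The first result fails for least absolute deviations.

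**Keywords:** Coupling; Robust regression; Total variation; Fisher information; Asymptotic equivalence

RUNNING TITLE: Joint Normality in Robust Regression.

## 1 Introduction

Symmetry improves normal approximation. Extending Carter and Pollard (2004), Zhou (2006) showed that it reduces the error of the quantile coupling from $n^{-1/2}$ to $n^{-1}$ for sums satisfying Cramér's condition, and stated the same improvement for the sample median (see also Mason and Zhou (2012)). The statistical purpose is to replace a whole vector of robust statistics by a Gaussian vector, so that Gaussian procedures can be used with Cauchy data. Cai and Zhou (2009) did this for the medians of $n^{2/3}/\log n$ disjoint bins. Their argument rests on the independence of the bins. In this paper we ask for which regression designs such a replacement is possible.

The question goes back to Huber (1973), who considered M-estimators with a growing number $p$ of parameters. Portnoy (1985) and Mammen (1989) obtained normal approximations that cover linear contrasts and quadratic test statistics, for suitable designs and $p$ up to $n^{2/3}$ apart from logarithms. When $p$ is proportional to $n$, the classical variance is no longer correct (El Karoui et al. (2013)), although single coordinates can remain normal (Lei, Bickel and El Karoui (2018)). To transfer every Gaussian procedure, one needs an approximation of the whole law in total variation. In related problems the familiar requirement for approximating a whole law is $p^2/n\to0$. See Portnoy (1988) for exponential families and Katsevich (2023) for posterior distributions. This requirement corresponds to the smoothness threshold $1/2$ in the equivalence theorem of Grama and Nussbaum (2002).

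For smooth symmetric errors satisfying Assumption A below, we find the exact conditions on the design. They are norms of one matrix $\Gamma$, the Gram matrix weighted by the leverages. Huber's classical condition says that the operator norm of $\Gamma$ tends to zero. We show that the maximum likelihood estimator has its classical normal limit in total variation exactly when the Frobenius norm tends to zero. The experiment is asymptotically Gaussian in Le Cam's sense exactly when the trace tends to zero. To our knowledge, neither criterion was known. The sufficiency of the Frobenius condition extends to all M-estimators with regular scores, and involves no logarithms and no further assumption on the design.

The proof bounds the Fisher information of the estimator relative to a normal law. The representation of a score by conditional expectations and vector fields comes from work on the entropic central limit theorem (Johnson and Barron (2004), Artstein et al. (2004)). We combine it with repeated use of Stein's equation, as in Barbour (1986), carried out on the level sets of the estimator. The lower bounds exploit the statistical curvature of Efron (1975) and the conditional variance of Efron and Hinkley (1978).

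Section 2 states the results. Section 3 proves the normal approximation, Section 4 proves its converse, and Section 5 treats asymptotic equivalence. Section 6 gives applications and counterexamples.

## 2 Basic Results

We observe
$$y_i=x_i^T\theta+\xi_i,\qquad i=1,\dots,n,\quad\theta\in\mathbb R^p,$$
where the $\xi_i$ are i.i.d. with density $f$ and distribution function $F$. The design matrix $X$ has rows $x_i^T$ and rank $p$. After a linear change of parameter we may assume $X^TX=I_p$. Put
$$H_{ij}=x_i^Tx_j,\qquad h_i=H_{ii},\qquad h=\max_ih_i,\qquad\Gamma=\sum_ih_ix_ix_i^T .$$
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and define
$$\Lambda^2=\|\Gamma\|_F^2=\sum_{i,j}h_ih_jH_{ij}^2,\qquad\kappa^2=\operatorname{tr}\Gamma=\sum_ih_i^2 .$$
Since $\sum_ih_i=p$ and $\sum_jH_{ij}^2=h_i$, we have
$$h^2\le\|\Gamma\|\le h,\qquad\frac{p^{3/2}}n\le\Lambda\le h\sqrt p,\qquad\frac{p^2}n\le\kappa^2\le hp,\qquad\sum_ih_i^4\le\Lambda^2\le\kappa^4.\tag{1}$$

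For comparison, we recall the classical criterion for single contrasts (Huber (1973)).

**Proposition 1** *Suppose the errors are non-normal, with mean zero and finite positive variance. Then all standardized linear contrasts of the least squares estimator are asymptotically standard normal if and only if $h\to0$, that is, $\|\Gamma\|\to0$.*

Let $w(x)=\sqrt{1+x^2}$. Call a function $\psi$ *regular* if it is odd, bounded and infinitely differentiable, and $w\psi^{(m)}$ is bounded for each $m\ge1$.

**Assumption A** *The density $f$ is even and positive, its score $\ell=-f'/f$ is regular, and $(1-F)/(wf)$ is bounded on $[0,\infty)$.*

The Cauchy, Student and logistic densities satisfy Assumption A. Corollary 3 treats other tails.

Fix a regular $\psi$ with $\alpha=\mathbb E\psi'(\xi_1)>0$, and put $\sigma^2=\mathbb E\psi(\xi_1)^2/\alpha^2$. The estimating equation is
$$\sum_ix_i\psi(y_i-x_i^T\theta)=0.\tag{2}$$
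Since $\psi$ need not be monotone, we must select a root. Let $\theta^0$ be the unique root for $\psi=\tanh$. Let $\hat\theta$ be the root of (2) minimizing $|X(\hat\theta-\theta^0)|_\infty$, and put $\hat\theta=\theta^0$ if there is no unique such root. This estimator is equivariant. For $\psi=\ell$ we call it the maximum likelihood estimator. In that case $\sigma^2=1/J$, where $J=\mathbb E\ell(\xi_1)^2$ is the Fisher information.

Throughout, $c,C>0$ depend only on the error law and on $\psi$, and $d_{TV}(P,Q)=\sup_S|P(S)-Q(S)|$.

**Theorem 1** *Suppose Assumption A holds and $\psi$ is regular with $\alpha>0$. Then for every design,*
$$d_{TV}\big(\mathcal L(\hat\theta-\theta),\,N(0,\sigma^2I_p)\big)\le C\Lambda .$$

Let $\mathcal E$ be the regression experiment with $f$ known. Let $\mathcal G$ be the experiment of observing $N(\theta,J^{-1}I_p)$. By sufficiency, $\mathcal G$ is equivalent to Gaussian regression with the same design and error variance $1/J$. Le Cam's deficiency is
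$$\delta(\mathcal E,\mathcal G)=\inf_T\sup_\theta d_{TV}\big(\mathcal L_\theta(T),N(\theta,J^{-1}I_p)\big),$$
where $T$ runs over all randomized functions of $y$. The deficiency $\delta(\mathcal G,\mathcal E)$ is defined in the same way, and $\Delta(\mathcal E,\mathcal G)$ is the larger of the two.

**Theorem 2** *Suppose Assumption A holds, and let $\Lambda_*=\min(1,\Lambda)$. Then for every design,*
$$\frac{c\,\Lambda_*}{\log(e/\Lambda_*)}\le\delta(\mathcal E,\mathcal G)\le C\Lambda .$$
*In particular, the total variation distance between the law of the maximum likelihood estimator and $N(\theta,J^{-1}I_p)$ tends to zero if and only if $\|\Gamma\|_F\to0$.*

Simulating the original data from Gaussian data requires more.

**Theorem 3** *Suppose Assumption A holds. Then $\Delta(\mathcal E,\mathcal G)\le C\kappa$ for every design. Along any sequence of designs, $\Delta(\mathcal E,\mathcal G)\to0$ if and only if $\operatorname{tr}\Gamma\to0$.*

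Call a sequence of designs *balanced* if $h=O(p/n)$. The next statement follows from (1).

**Corollary 1** *Under Assumption A and for balanced designs, $\delta(\mathcal E,\mathcal G)\to0$ if and only if $p=o(n^{2/3})$, and $\Delta(\mathcal E,\mathcal G)\to0$ if and only if $p=o(n^{1/2})$. Both growth conditions are necessary for all designs.*

**Remark 1** The converses concern the covariance $J^{-1}I_p$ exactly. They make no claim about normal approximation with another covariance, or about necessity for an inefficient $\psi$. Huber's clipped linear score is not regular, but its smoothed versions are.

## 3 Normal Approximation for Symmetric Errors

We take $\theta=0$ and assume that $\Lambda$ is smaller than a suitable constant, since otherwise Theorem 1 is trivial. Then $h\le\Lambda^{1/2}$ is small too.

For a function $G$ of $\xi$, we write $\partial G$ for its gradient and $\partial_zG$ for its derivative in the direction $z$. The weighted gradient is $\nabla G=(w(\xi_j)\partial_jG)_{j\le n}$. Call $z$ *short* if $\sum_jz_j^2/w(\xi_j)^2\le1$. For real $G$, the norm $|\nabla G|$ is the supremum of $\partial_zG$ over short $z$. Put
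$$M=\sum_i(\psi'(\xi_i)-\alpha)x_ix_i^T,\qquad L=\sum_ix_i\ell(\xi_i).$$

**Lemma 1** *(i) If $G:\mathbb R^n\to\mathbb R^p$ is odd, bounded and locally Lipschitz, then $\mathbb E|G|^2\le C\,\mathbb E\|\nabla G\|_F^2$.*

*(ii) $\mathbb E\operatorname{tr}M^4\le C\Lambda^2$.*

**Proof:** For a bounded function $g$ of one variable with $g(0)=0$,
$$\int_0^\infty g^2f=2\int_0^\infty gg'(1-F)\le C\int_0^\infty|gg'|\,wf .$$
The same holds on the negative half-line. Cauchy–Schwarz gives $\operatorname{Var}g(\xi_1)\le C\,\mathbb E(wg')^2(\xi_1)$. This inequality tensorizes, and $\mathbb EG=0$, so (i) follows.

In the expansion of $\mathbb E\operatorname{tr}M^4$, every index must occur at least twice. The surviving terms are bounded multiples of $h_ih_jH_{ij}^2$ or of $H_{ij}^4\le h_ih_jH_{ij}^2$. This gives (ii). ∎

Theorem 1 will follow from a stronger statement about Fisher information.

**Theorem 4** *Under the assumptions of Theorem 1, and for $\Lambda\le c$, there is a function $\Xi:\mathbb R^n\to[0,1]$ with $\mathbb P(\Xi<1)\le C\Lambda^2$ and the following property. Under $d\mathbb Q=\Xi^2d\mathbb P/\mathbb E\Xi^2$, the estimator $\hat\theta$ has a density $q$ with*
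$$\int\big|\partial\log q(t)+t/\sigma^2\big|^2q(t)\,dt\le C\Lambda^2 .$$

The proof takes three lemmas. The first controls the fitted values.

Choose $0<\eta\le1$ so that $2\eta\sup|\psi''|\le\alpha/4$, and so that the corresponding inequality holds for $\tanh$. Let $\tau$ be smooth and odd, with $\tau(u)=u$ on $[-\eta,\eta]$, $|\tau|\le2\eta$, $0\le\tau'\le1$ and $\tau''$ bounded. Define
$$\Psi(x,u)=\psi(x-\tau(u))-\psi'(x)(u-\tau(u)).$$
Then $|\partial_u\Psi(x,u)+\psi'(x)|\le\alpha/4$ and $|\partial_u^2\Psi|\le C$.

On $\Omega_0=\{\|M\|<\alpha/4\}$, the map $t\mapsto-\sum_ix_i\Psi(\xi_i,x_i^Tt)$ has a symmetric Jacobian with eigenvalues in $[\alpha/2,3\alpha/2]$. It therefore has a unique zero $t=t(\xi)$, which is a smooth odd function of $\xi$. Put $u=Xt$. Because $\psi'$ is even, $M$ and $\Omega_0$ depend only on $|\xi_1|,\dots,|\xi_n|$.

**Lemma 2** *On $\Omega_0$, let $d_j$ be the change in $t$ when $\xi_j$ is replaced by $-\xi_j$. Then*
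$$|d_j|\le C\sqrt{h_j},\qquad\sum_jd_jd_j^T\preceq CI_p.\tag{3}$$
*Moreover, on $\Omega_0$ and for every $v\in\mathbb R^p$,*
$$\mathbb E\big[(v^Tt)^8\,\big|\,|\xi_1|,\dots,|\xi_n|\big]\le C|v|^8.\tag{4}$$

**Proof:** The difference $\Psi(x,u)-\Psi(-x,u)$ is bounded. Hence
$$\sum_ix_i\Psi(\xi_i,x_i^T(t+d_j))=c_jx_j,\qquad|c_j|\le C .$$
The bound on the Jacobian gives $|d_j|\le C\sqrt{h_j}$.

Let $\mathbf d$ be the matrix with columns $d_j$, and let $\tilde A$ be the Jacobian at $t$. Taylor's formula gives
$$\tilde A\,\mathbf d=X^T\big(W-\operatorname{diag}(c_j)\big),\qquad|W_{ij}|\le C(x_i^Td_j)^2 .$$
The absolute column sums of $W$ are at most $Ch$, and its absolute row sums are at most $Ch\|\mathbf d\|^2$. By Schur's test, $\|W\|\le Ch\|\mathbf d\|$. Thus $\|\mathbf d\|\le C+Ch\|\mathbf d\|$, which proves (3) because $h$ is small.

Given the absolute values of the errors, $v^Tt$ is an odd function of independent fair signs, and $\sum_j(v^Td_j)^2\le C|v|^2$ at every point. Such a function has mean zero and tails bounded by $2\exp(-cx^2/|v|^2)$ (Boucheron, Lugosi and Massart (2013), Section 5.2). This proves (4). ∎

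On the open set $\Omega_1=\Omega_0\cap\{|u|_\infty<\eta\}$, the vector $t$ is the only root of (2) whose fitted values all lie in $[-\eta,\eta]$. On this set define
$$r=\xi-u,\qquad D=\operatorname{diag}(\psi'(r_j)),\qquad A=X^TDX,\qquad K=XA^{-1}X^T,\qquad\mu=XA^{-1}L,$$
$$\nu_j=\ell'(\xi_j)-\psi''(r_j)\mu_j,\qquad k_i=K_{ii},\qquad\omega_i=\sum_jK_{ij}^2\nu_j,\qquad s_i^2=h_i\sum_jh_jK_{ij}^2 .$$
We write $D_j=\psi'(r_j)$. The vectors $u,\mu$ are odd functions of $\xi$, and $k_i,\omega_i$ are even. Since $A\succeq\alpha I_p/2$,
$$K_{ij}^2\le Ch_ih_j,\qquad\sum_jK_{ij}^2\le Ch_i,\qquad\sum_is_i^2=\operatorname{tr}(\Gamma A^{-1}\Gamma A^{-1})\le C\Lambda^2.\tag{5}$$
If a dot denotes $\partial_z$, implicit differentiation gives
$$\dot t=A^{-1}X^TDz,\quad\dot D_j=\psi''(r_j)(z_j-\dot u_j),\quad\dot K=-K\dot DK,\quad\dot\mu_i=\sum_jK_{ij}\big(\ell'(\xi_j)z_j-\dot D_j\mu_j\big).\tag{6}$$

In particular, $r$ is locally constant along the column space of $X$. Consequently, **a vector field $Xv$ has divergence zero whenever $v$ is a smooth function of $r$**.

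**Lemma 3** *There is an even, locally Lipschitz $\Xi_0:\mathbb R^n\to[0,1]$ with $|\nabla\Xi_0|\le C$ and $\mathbb P(\Xi_0<1)\le C\Lambda^2$, such that the closure of $\Omega=\{\Xi_0>0\}$ lies in $\Omega_1$. On $\Omega$ we have $\hat\theta=t$, $|\mu|_\infty\le1$, and*
$$\|\nabla t\|+\|\nabla(A^{-1}L)\|\le C,\qquad|k_i|+|\omega_i|\le Ch_i,\qquad|\nabla k_i|+|\nabla\omega_i|\le Cs_i.\tag{7}$$
*Moreover, $\mathbb E[u_i^8+\mu_i^8;\Omega]\le Ch_i^4$.*

**Proof:** We first prove (7). Let $z$ be short. On $\Omega_1$ we have $|\psi^{(m)}(r_j)|\le C/w(\xi_j)$ for $m=1,2,3$. So (6) gives $|\dot t|\le C$ and $\sum_j\dot D_j^2\le C$. Where $|\mu|_\infty\le1$, it also gives $|\dot\mu|\le C$ and $|\dot\nu|\le C$. Furthermore,
$$\dot k_i=-\sum_jK_{ij}^2\dot D_j,\qquad\dot\omega_i=\sum_jK_{ij}^2\dot\nu_j-2\sum_j\big(K\operatorname{diag}(\nu)K\big)_{ij}K_{ij}\dot D_j .$$
The $(i,j)$ entries of $K$ and of $K\operatorname{diag}(\nu)K$ are $O(\sqrt{h_ih_j})$. Now (7) follows from (5) and Cauchy–Schwarz.

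Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Let $\Xi_1$ be the product of
$$\chi(4\|M\|/\alpha)\,\chi(3|u|_\infty/\eta)$$
and the same expression formed with $\tanh$ in place of $\psi$, each extended by zero. Then $|\nabla\Xi_1|\le C$. By Lemma 1(ii), (4) and (1), $\mathbb P(\Xi_1<1)\le C\Lambda^2$.

Where $\Xi_1>0$, both $|Xt|_\infty$ and $|X\theta^0|_\infty$ are below $\eta/4$. Any other root has a fitted value outside $[-\eta,\eta]$, so it is farther from $\theta^0$. Hence $\hat\theta=t$ there.

The field $V=XA^{-1}x_i$ has divergence zero, and $\sum_jV_j\ell(\xi_j)=\mu_i$. Integration by parts gives
$$\mathbb E[\Xi_1^8\mu_i^8]=\mathbb E\,\partial_V(\Xi_1^8\mu_i^7).$$
Here $\partial_V\mu_i=\sum_jK_{ij}^2\ell'(\xi_j)=O(h_i)$ and $|\partial_V\Xi_1|\le C\sqrt{h_i}$. The $L^8$ norm $N$ of $\Xi_1\mu_i$ therefore satisfies $N^8\le C(h_iN^6+\sqrt{h_i}\,N^7)$. So $N\le C\sqrt{h_i}$.

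Take $\Xi_0=\chi(1-\Xi_1)\chi(|\mu|_\infty)$. Since $\Xi_1>1/4$ on $\Omega$, the moment bound follows from this estimate and (4). Markov's inequality and (1) give $\mathbb P(\Xi_0<1)\le C\Lambda^2$. ∎

We come to the main step. Put $\beta=\alpha/\mathbb E\psi(\xi_1)^2$, so that $\alpha\beta=\sigma^{-2}$, and define
$$g_i=\ell(\xi_i)-\beta\psi(r_i)-\alpha\beta u_i .$$
By (2),
$$L-t/\sigma^2=\sum_ix_ig_i.\tag{8}$$
Each $g_i$ is in general of order one. We show that its conditional expectation given $t$ is much smaller.

Give the variables $u,\mu$ weight $1$ and the variables $k,\omega$ weight $2$. The weight of a monomial is the sum of the weights of its factors.

**Lemma 4** *There is a polynomial $P(u,\mu,k,\omega)$, depending only on $f$ and $\psi$ and consisting of monomials of weight $3$, with the following property. Let $\Xi:\mathbb R^n\to[0,1]$ be locally Lipschitz, vanish outside $\Omega$, and have $|\nabla\Xi|$ bounded and $\mathbb E\Xi^2>0$. Then, under $d\mathbb Q\propto\Xi^2d\mathbb P$,*
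$$\mathbb E_{\mathbb Q}[g_i\mid t]=\mathbb E_{\mathbb Q}\big[P(u_i,\mu_i,k_i,\omega_i)+R_i\bigm|t\big],$$
*where*
$$\sum_i\mathbb E[\Xi^2R_i^2]\le C\big(\Lambda^2+\mathbb E|\nabla\Xi|^2\big).\tag{9}$$

**Proof:** Write $U\simeq U'$ if $\mathbb E_{\mathbb Q}[U-U'\mid t]=0$.

*An integration by parts on the level sets.* Let $e_i$ be the $i$th coordinate vector, and put
$$V_i=e_i-D_iXA^{-1}x_i .$$
This field has divergence zero. Since $X^TDV_i=0$, (6) gives
$$\partial_{V_i}t=0,\qquad\partial_{V_i}\xi_i=1-D_ik_i,\qquad\partial_{V_i}\mu_i=k_i\nu_i-D_i\omega_i.\tag{10}$$
Also $\sum_j(V_i)_j\ell(\xi_j)=\ell(\xi_i)-D_i\mu_i$. Since $w(\xi_i)|D_i|\le C$ and $\|K\|\le C$, every real function $G$ satisfies
$$\sum_iw(\xi_i)^2(\partial_{V_i}G)^2\le C|\nabla G|^2.\tag{11}$$

Let $\mathcal B$ be the class of bounded smooth functions all of whose derivatives are bounded. For $b\in\mathcal B$ with $\mathbb Eb(\xi_1)=0$, put
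$$a(x)=\frac1{f(x)}\int_x^\infty bf .$$
Then $\ell a-a'=b$. Assumption A gives $a=O(w)$, and by induction every derivative of $a$ is $O(w)$. Hence the product of $a$ or $a'$ with any derivative of $\psi$ or $\ell$ of positive order lies in $\mathcal B$.

Let $m$ be a monomial in $u_i,\mu_i,k_i,\omega_i$, and let $\phi$ be smooth with compact support. The divergence of
$$\phi(t)\,a(\xi_i)\,m\,\Xi^2\,V_i\prod_jf(\xi_j)$$
is integrable. Its integral is zero, because $af$ and $f$ vanish at infinity and $a(\xi_i)D_i$ is bounded. Using (10), we obtain
$$b\,m\simeq aD_i\mu_i\,m-a'D_ik_i\,m+a\,\partial_{V_i}m+2a\,m\,\frac{\partial_{V_i}\Xi}{\Xi},\tag{12}$$
where $a,a',b$ are evaluated at $\xi_i$. By (7), (10) and (11),
$$a\,\partial_{V_i}m=a\,\frac{\partial m}{\partial\mu}\Big(k_i\ell'(\xi_i)-k_i\mu_i\psi''(r_i)-\omega_i\psi'(r_i)\Big)+O(s_i).\tag{13}$$

*Raising the weight.* A *term* is an expression $b(\xi_i)m$ with $b\in\mathcal B$, and its weight is that of $m$. A *remainder* is a quantity bounded on $\Omega$ by
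$$C\big(u_i^4+\mu_i^4+h_i^2+s_i+w(\xi_i)|\partial_{V_i}\Xi|/\Xi\big).$$
Terms of weight at least $4$ are remainders. Remainders satisfy (9), by Lemma 3, (1), (5) and (11).

In (12) and (13), expand $\psi'(\xi_i-u_i)$ and $\psi''(\xi_i-u_i)$ to third order in $u_i$. The errors are $O(u_i^4/w(\xi_i))$. We arrive at the following rule.

> A term of weight $d\le3$ whose coefficient $b$ has mean zero is equivalent, under $\simeq$, to a finite sum of terms of weight at least $d+1$, plus a remainder.

Call a term *odd* if it changes sign when $\xi_i,u_i,\mu_i$ all change sign. The function $a$ has parity opposite to that of $b$. So (12) and (13) show that the rule turns odd terms into odd terms.

*The cancellations.* Taylor's formula writes $g_i$ as a sum of odd terms and a remainder:
$$g_i=b_0(\xi_i)+\beta(\psi'(\xi_i)-\alpha)u_i-\frac\beta2\psi''(\xi_i)u_i^2+\frac\beta6\psi'''(\xi_i)u_i^3+O(u_i^4),$$
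where $b_0=\ell-\beta\psi$. For $d=0,1,2,3$ in turn, split every term of weight $d$ as $(\mathbb Eb)m+(b-\mathbb Eb)m$. Keep the first part and apply the rule to the second. What is left is a polynomial with constant coefficients, plus a remainder.

Nothing is kept at weights $0$ and $2$, because an odd term of even weight has an odd coefficient $b$. At weight $1$ there are exactly two terms,
$$\beta(\psi'(\xi_i)-\alpha)u_i\qquad\text{and}\qquad a_0(\xi_i)\psi'(\xi_i)\mu_i,$$
where $a_0$ corresponds to $b_0$. The first coefficient has mean zero by the definition of $\alpha$. For the second,
$$\mathbb E[a_0\psi']=\mathbb E[b_0\psi]=\alpha-\beta\,\mathbb E\psi^2=0 .$$
Thus only monomials of weight $3$ are kept. Their coefficients do not depend on $i$, on the design, or on $\Xi$. ∎

**Proof of Theorem 4:** Put $Y=\sum_ix_iP(u_i,\mu_i,k_i,\omega_i)$, an odd function of $\xi$. With subscripts denoting partial derivatives of $P$,
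$$\dot Y=X^T\operatorname{diag}(P_u)X\,\dot t+X^T\operatorname{diag}(P_\mu)X\,\partial_z(A^{-1}L)+\sum_ix_i(P_k\dot k_i+P_\omega\dot\omega_i).$$
For any vector $v$,
$$\|X^T\operatorname{diag}(v)X\|_F^2=\sum_{i,j}H_{ij}^2v_iv_j.\tag{14}$$
On $\Omega$, the $i$th entries of $P_u$ and $P_\mu$ have $L^2$ norm at most $Ch_i$, while $P_k$ and $P_\omega$ are bounded. Hence (5), (7) and (14) give
$$\mathbb E[\|\nabla Y\|_F^2;\Omega]\le C\Lambda^2 .$$
Also $\mathbb E|\nabla\Xi_0|^2\le C\Lambda^2$, because $\nabla\Xi_0=0$ almost everywhere on $\{\Xi_0=1\}$. Lemma 1(i), applied to $\Xi_0Y/\max(1,|Y|)$, yields
$$\mathbb E[\Xi_0^2\min(1,|Y|^2)]\le C\Lambda^2 .$$
Therefore $\Xi=\Xi_0\,\chi(|Y|)$ satisfies
$$\mathbb P(\Xi<1)+\mathbb E|\nabla\Xi|^2+\mathbb E[\Xi^2|Y|^2]\le C\Lambda^2.\tag{15}$$

Integration by parts along the columns of $X$ gives, for smooth compactly supported $\phi$,
$$\mathbb E_{\mathbb Q}[(\partial\phi)(t)]=\mathbb E_{\mathbb Q}\big[\phi(t)\,(L-2X^T\partial\Xi/\Xi)\big].$$
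So $t$ has a weakly differentiable density $q$ under $\mathbb Q$. By (8) and Lemma 4,
$$-\partial\log q(t)-t/\sigma^2=\mathbb E_{\mathbb Q}\big[Y+X^TR-2X^T\partial\Xi/\Xi\bigm|t\big].$$
Since $\|X\|=1$, the theorem follows from Jensen's inequality, (9) and (15). ∎

**Proof of Theorem 1:** The logarithmic Sobolev inequality of Gross (1975) bounds the relative entropy of $q$ with respect to $N(0,\sigma^2I_p)$ by $\sigma^2/2$ times the integral in Theorem 4. Pinsker's inequality then bounds their total variation distance by $C\Lambda$. Finally, $d_{TV}(\mathbb P,\mathbb Q)\le C\Lambda^2$. ∎

Talagrand (1996) bounds the squared Wasserstein distance to $N(0,\sigma^2I_p)$ by $2\sigma^2$ times the relative entropy. This gives a coupling inequality.

**Corollary 2** *Under the assumptions of Theorem 1, $\hat\theta$ can be coupled with $Z\sim N(0,I_p)$ so that*
$$\mathbb E\min\big(1,|\hat\theta-\theta-\sigma Z|^2\big)\le C\Lambda^2 .$$

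In the location model $\Lambda=1/n$, which is the rate of Zhou's median coupling.

**Corollary 3** *Let $\psi$ be smooth, odd, nondecreasing, not identically zero, and constant on $[a,\infty)$. Then the bound of Theorem 1 holds for any root of (2) and for every symmetric error law with a smooth positive density on a neighborhood of $[-a,a]$.*

**Proof:** For small $\epsilon>0$, choose a smooth positive even density that agrees with the given one on $[-a-\epsilon,a+\epsilon]$ and is proportional to $e^{-|x|}$ for large $|x|$. It satisfies Assumption A and has the same $\sigma$. Couple the two sets of errors so that corresponding errors either agree or lie outside this interval on the same side.

Take $\eta<\epsilon$. On the set $\Omega$ for the modified errors, the two estimating equations agree near $t$, and $t$ is an isolated root. The roots of a monotone equation form a convex set, so $t$ is the only root. ∎

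In particular, Corollary 3 covers normal and contaminated normal errors.

## 4 Necessity of the Design Condition

The upper bound in Theorem 2 is Theorem 1 with $\psi=\ell$. For the lower bound, we show that an estimator with the efficient normal law must be close to the score $L$. It cannot be too close, because the derivative of $L$ is random.

In this section and the next, $\psi=\ell$ and the errors are rescaled so that $J=1$. Thus $M=\sum_i(\ell'(\xi_i)-1)x_ix_i^T$. Since $\ell$ is bounded and not identically zero, $\gamma^2=\operatorname{Var}\ell'(\xi_1)$ is positive.

**Proof of Theorem 2:** Let $T$ be a randomized estimator whose law is within $\delta$ of $N(\theta,I_p)$ for every $\theta$, where $\delta>0$ is smaller than a suitable constant. It suffices to prove
$$\Lambda\le C\delta\log(1/\delta).\tag{16}$$

Give $\theta$ the prior $N(0,\rho^2I_p)$, and in this proof put $t=T-\theta$. Let $\partial$ now denote differentiation in $d$ along $(\theta,\xi)\mapsto(\theta-d,\xi+Xd)$. This motion leaves $y$ and $T$ fixed, so
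$$\partial t=I_p,\qquad\partial L=I_p+M .$$
For a bounded smooth field $W(\xi,t)$ with bounded derivatives,
$$\mathbb E\operatorname{div}W=\mathbb E[(L-\theta/\rho^2)^TW].\tag{17}$$
The contribution of $\theta/\rho^2$ vanishes as $\rho\to\infty$ with the design fixed. All other bounds below are uniform in $\rho$, so we omit this contribution.

Put $Z=(t^T\Gamma t-\operatorname{tr}\Gamma)/\Lambda$ and
$$\zeta(t)=\chi(|Z|/\lambda)\,\chi\big(|\Gamma t|/(\lambda\Lambda)\big),\qquad\lambda=C_1\log(1/\delta).$$
Then $|\partial\zeta|\le C$, and $\partial\zeta=0$ where $\zeta=1$. For standard normal $t$, the variables $Z$ and $|\Gamma t|/\Lambda$ have uniformly exponential tails, and $\mathbb EZ=0$. For large $C_1$ it follows that
$$\mathbb P(\zeta<1)\le2\delta,\qquad|\mathbb E\zeta^2Z|\le C\lambda\delta .$$

*The estimator is close to the score.* Apply (17) to $W=\zeta^2\Gamma t$. This gives
$$S:=\mathbb E[\zeta^2(L-t)^T\Gamma(L-t)]=\mathbb E[\zeta^2(L^T\Gamma L-\operatorname{tr}\Gamma)]+\Lambda\,\mathbb E\zeta^2Z-4\,\mathbb E[\zeta\,(\partial\zeta)^T\Gamma t].$$
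The variable $(L^T\Gamma L-\operatorname{tr}\Gamma)/\Lambda$ is a centered quadratic form in bounded independent variables, and its matrix has Frobenius norm one. By the Hanson–Wright inequality (Rudelson and Vershynin (2013)), it has uniformly exponential tails. Each of the three terms is therefore at most $C\Lambda\lambda\delta$ in absolute value. Thus
$$S\le C\Lambda\lambda\delta.\tag{18}$$

*It is not too close.* Apply (17) to $W=\zeta^2M\Gamma(L-t)$. With $N=ML-\sum_ih_i\ell''(\xi_i)x_i$, we get
$$\mathbb E[\zeta^2\operatorname{tr}(M\Gamma M)]=\mathbb E\big[\zeta\,(\zeta N-2M\partial\zeta)^T\Gamma(L-t)\big].\tag{19}$$
We have $\mathbb E\operatorname{tr}(M\Gamma M)=\gamma^2\Lambda^2$. Expanding the fourth moment of the independent sum $\Gamma^{1/2}M$ gives $\mathbb E[\operatorname{tr}(M\Gamma M)]^2\le C\Lambda^4$. So the left side of (19) is at least $(\gamma^2-C\sqrt\delta)\Lambda^2$.

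Writing $\ell_i=\ell(\xi_i)$, and similarly for the derivatives,
$$N=\sum_{i\ne j}H_{ij}(\ell_i'-1)\ell_j\,x_i+\sum_ih_i\big((\ell_i'-1)\ell_i-\ell_i''\big)x_i .$$
The summands are centered, and summands with different index sets are uncorrelated. Hence
$$\mathbb E N^T\Gamma N\le C\sum_{i,j}H_{ij}^2\,x_i^T\Gamma x_i=C\Lambda^2 .$$
By Cauchy–Schwarz, the right side of (19) is at most $C\Lambda\sqrt S$. Therefore $S\ge c\Lambda^2$. Together with (18), this proves (16). ∎

## 5 Asymptotic Equivalence

Equivalence depends on the law of $\hat\theta$ given the residuals. This conditional law has covariance close to the inverse of the observed information
$$\hat A=\sum_i\ell'(y_i-x_i^T\hat\theta)x_ix_i^T .$$
The fluctuations of $\hat A$ average out in Theorem 1, but they remain visible in the data.

We return to the notation of Section 3, with $\theta=0$ and $\Lambda$ small. On $\Omega$ we have $\hat A=A$ and $\|A-I_p\|\le1/2$.

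**Lemma 5** *Under Assumption A,*
$$\mathbb E[|L-t|^2;\Omega]\le C\kappa^2,\qquad\mathbb E\big[|L-At|^2+\|A-I_p-M\|_F^2;\Omega\big]\le C\sqrt h\,\kappa^2 .$$

**Proof:** Put
$$B=\sum_i\ell''(\xi_i)u_ix_ix_i^T,\qquad U=\sum_i\ell''(\xi_i)u_i^2x_i .$$
On $\Omega$, equation (2) and Taylor's formula give
$$L-t=Mt+\sum_ix_iO(u_i^2),\qquad L-At=\tfrac12U+\sum_ix_iO(|u_i|^3),$$
$$A-I_p-M=-B+\sum_iO(u_i^2)x_ix_i^T .$$
By (4), $\mathbb E[|Mt|^2;\Omega_0]\le C\,\mathbb E\|M\|_F^2\le C\kappa^2$. The three error sums have second moments at most $C\kappa^2$, $Ch\kappa^2$ and $C\Lambda^2\le Ch\kappa^2$, respectively. It remains to bound $B$ and $U$.

For $i\ne j$, changing the sign of $\xi_i$ reverses the sign of $\ell''(\xi_i)\ell''(\xi_j)$. By Lemma 2, it changes $u_iu_j$ by at most $Ch_i\sqrt{h_j}$ in mean. So (14) gives
$$\mathbb E[\|B\|_F^2;\Omega_0]\le C\sum_ih_i^3+C\sum_{i,j}H_{ij}^2h_i\sqrt{h_j}\le C\sqrt h\,\kappa^2 .$$

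Changing the sign of $\xi_j$ changes $U$ by
$$2Bd_j+\sum_i\ell''(\xi_i)(x_i^Td_j)^2x_i-2\ell''(\xi_j)(u_j+x_j^Td_j)^2x_j .$$
By (3), the squared norms of these changes sum to at most $C(\|B\|_F^2+h\kappa^2+\sum_jh_ju_j^4)$. Since $U$ is odd, the Efron–Stein inequality for the signs gives $\mathbb E[|U|^2;\Omega_0]\le C\sqrt h\,\kappa^2$. ∎

**Proof of Theorem 3:** Let $d\mathbb Q\propto\Xi_0^2d\mathbb P$, and let $\mathcal A$ be the $\sigma$-field generated by $(I_n-H)\xi$. By equivariance, $\hat\theta-X^T\xi$, the residual vector $\xi-X\hat\theta$ and the matrix $\hat A$ are $\mathcal A$-measurable. Under $\mathbb Q$, the conditional density $\pi$ of $\hat\theta$ given $\mathcal A$ therefore satisfies
$$-\partial\log\pi=L-2X^T\partial\Xi_0/\Xi_0 .$$
The logarithmic Sobolev inequality and Lemma 5 give the relative entropy bounds
$$\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\pi\,\|\,N(0,I_p)\big)\le C\kappa^2,\qquad\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\pi\,\|\,N(0,\hat A^{-1})\big)\le C\sqrt h\,\kappa^2.\tag{20}$$

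*Sufficiency.* We may assume that $\kappa$, and hence $\Lambda$, is small. By the first bound in (20), the joint law of $\hat\theta$ and the residual vector is within $C\kappa$ of the product of $N(0,I_p)$ and the law of the residual vector. Given $z\sim N(\theta,I_p)$, output $Xz$ plus an independent copy of the residual vector. This shows that $\delta(\mathcal G,\mathcal E)\le C\kappa$. Theorem 2 bounds the other deficiency.

*Necessity.* Suppose that $\Delta(\mathcal E,\mathcal G)\to0$ but $\kappa\to\kappa_\infty\in(0,\infty]$ along a subsequence. By Theorem 2, $\Lambda\to0$, and so $h\to0$.

Let $M_+$ denote the positive part of $M$. The centered variable $\ell'(\xi_1)-1$ is nondegenerate, so it dominates a small multiple of a fair sign in convex order. The function $M\mapsto\|M_+\|_F^2$ is convex. With independent fair signs $\varepsilon_i$, it follows that
$$\mathbb E\|M_+\|_F^2\ge c\,\mathbb E\Big\|\Big(\sum_i\varepsilon_ix_ix_i^T\Big)_+\Big\|_F^2=c\kappa^2/2 .$$
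Also $\mathbb E\|M\|_F^4\le C\kappa^4$. The Paley–Zygmund inequality gives $\mathbb P(\|M_+\|_F\ge c\kappa)\ge c$.

Put $G=(\hat A-I_p)_+$. Taking the positive part is a contraction in the Frobenius norm. By Lemma 5, the event
$$\mathcal D=\{\|\hat A-I_p\|\le1/2,\ \|G\|_F\ge c\kappa\}$$
therefore has probability bounded away from zero, for a suitable $c$.

Consider the symmetric convex set
$$\mathcal C=\{z:z^TGz\le\log\det(I_p+G)\}.$$
Write $\Phi_0=N(0,I_p)$ and $\Phi_1=N(0,\hat A^{-1})$. The set $\mathcal C$ is the likelihood ratio region for the projections of these two laws on the range of $G$. If $\lambda_j$ are the eigenvalues of $G$, the Hellinger affinity bound gives, on $\mathcal D$,
$$\Phi_1(\mathcal C^c)+\Phi_0(\mathcal C)\le\prod_j\Big(\frac{2\sqrt{1+\lambda_j}}{2+\lambda_j}\Big)^{1/2}\le e^{-c\kappa^2}.$$

The second bound in (20) implies that $\pi(\mathcal C^c)\le\Phi_1(\mathcal C^c)+o_{\mathbb Q}(1)$ on $\mathcal D$. If $\kappa_\infty<\infty$, this follows from Pinsker's inequality. If $\kappa_\infty=\infty$, it follows from
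$$\pi(\mathcal C^c)\le\frac{\mathrm{KL}(\pi\|\Phi_1)+\log2}{\log(1/\Phi_1(\mathcal C^c))}.$$
By equivariance, there is consequently a constant $c_0>0$ such that, eventually and for every $\theta$,
$$\mathbb E_\theta\Big[1_{\mathcal D}\big(1\{\hat\theta-\theta\in\mathcal C\}-\Phi_0(\mathcal C)\big)\Big]\ge c_0.\tag{21}$$

Now compute $\mathcal D$, $\mathcal C$ and $\hat\theta$ from data simulated by any randomization of $\mathcal G$. Under the prior $N(0,\rho^2I_p)$, the posterior of $\theta$ is normal with covariance $\rho^2I_p/(1+\rho^2)$. By Anderson (1955), a translate of a symmetric convex set has at most the centered normal probability of the set itself. Hence the prior average of the left side of (21), for the simulated data, has upper limit at most zero as $\rho\to\infty$.

The integrand in (21) lies in $[-1,1]$. Therefore $\delta(\mathcal G,\mathcal E)\ge c_0/2$, a contradiction. ∎

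## 6 Some Examples

**Example 1: Nonparametric regression with Cauchy noise.** Let $y_i=g(i/n)+\xi_i$, with standard Cauchy errors. Take a balanced sequence of $p$-dimensional approximation spaces. Suppose that the vector $(g(i/n))_i$ is within Euclidean distance $O(\sqrt n\,p^{-s})$ of its projection $X\theta$. Since the Fisher information is finite, replacing this vector by $X\theta$ changes the law of the data by $O(\sqrt n\,p^{-s})$ in total variation. Theorem 1 gives, for the maximum likelihood estimator,
$$d_{TV}\big(\mathcal L(\hat\theta),N(\theta,2I_p)\big)=O\big(p^{3/2}/n+\sqrt n\,p^{-s}\big).$$
For $s>3/4$, this tends to zero at the resolution $p=n^{2/3}/\log n$ used by Cai and Zhou (2009). The basis functions may now overlap, and the variance $\pi^2/4$ of the median is replaced by the efficient value $2$.

**Example 2: An ordering without equivalence.** Suppose Assumption A holds, the design is balanced, and $n^{1/2}\ll p\ll n^{2/3}$. Then $\delta(\mathcal E,\mathcal G)\to0$, while $\delta(\mathcal G,\mathcal E)$ stays away from zero. In this range, Cauchy regression is asymptotically strictly more informative than Gaussian regression with the same Fisher information. Every Gaussian procedure can be reproduced, and the confidence sets in (21) have no Gaussian counterpart.

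**Example 3: Skewed errors.** Consider a one-way layout with $p$ cells of $m$ observations each. The coordinates of an M-estimator are then independent. Suppose that the first Edgeworth term of the one-dimensional estimator does not vanish. The probability of some half-line then differs from its normal limit by order $m^{-1/2}$. Counting the coordinates in that half-line separates the two joint laws as soon as $p/m=p^2/n\to\infty$. This is the obstruction that symmetry removes.

**Example 4: Least absolute deviations.** Theorem 1 is false for $\psi=\operatorname{sign}$, even with Cauchy errors. Take the one-way layout with $m$ even and $m\ll p\ll m^2$, parametrized by the cell locations. Add one observation
$$y_0=\frac1p\sum_j\theta_j+\xi_0 .$$
The design is balanced, and $\Lambda\le\sqrt p/m\to0$.

Let $\theta=0$. Each coordinate of a least absolute deviations estimator lies between the lower and upper medians of its cell, and these medians tend to zero uniformly in probability. The extra observation breaks all the ties in the same direction. With probability tending to one, the estimator consists of all the upper medians if $\xi_0>0$, and of all the lower medians if $\xi_0<0$.

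An upper median is positive with probability
$$\frac12+\binom m{m/2}2^{-m-1}\ge\frac12+\frac c{\sqrt m}.$$
The number of positive coordinates therefore differs from $p/2$ by order $p/\sqrt m\gg\sqrt p$. Under the classical normal approximation it differs from $p/2$ by $O_{\mathbb P}(\sqrt p)$. The total variation distance thus tends to one.

The lattice structure of the sign function destroys the gain from symmetry here. It plays the same role in Zhou (2006), where the term of order $n^{-1/2}$ remains in the coupling bound without Cramér's condition.

## References

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

[2] Artstein, S., Ball, K. M., Barthe, F. and Naor, A. (2004). On the rate of convergence in the entropic central limit theorem. *Probab. Theory Relat. Fields* **129**, 381–390.

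[3] Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Relat. Fields* **72**, 289–303.

[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[5] Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Ann. Statist.* **37**, 3204–3235.

[6] Carter, A. V. and Pollard, D. (2004). Tusnády's inequality revisited. *Ann. Statist.* **32**, 2731–2741.

[7] Efron, B. (1975). Defining the curvature of a statistical problem. *Ann. Statist.* **3**, 1189–1242.

[8] Efron, B. and Hinkley, D. V. (1978). Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. *Biometrika* **65**, 457–483.

[9] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110**, 14557–14562.

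[10] Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* **11**, 1–36.

[11] Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061–1083.

[12] Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1**, 799–821.

[13] Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Relat. Fields* **129**, 391–409.

[14] Katsevich, A. (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv preprint.

[15] Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Relat. Fields* **172**, 983–1079.

[16] Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17**, 382–400.

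[17] Mason, D. M. and Zhou, H. H. (2012). Quantile coupling inequalities and their applications. *Probab. Surveys* **9**, 439–479.

[18] Portnoy, S. (1985). Asymptotic behavior of M estimators of p regression parameters when p²/n is large; II. Normal approximation. *Ann. Statist.* **13**, 1403–1417.

[19] Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

[20] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

[21] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.

[22] Zhou, H. H. (2006). A note on quantile coupling inequalities and their applications. Manuscript, Yale University.
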